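\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\dR}{\mathbb R}
\newcommand{\dE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\BB}{\mathfrak b}
\newcommand{\hM}{\widehat M}
\newcommand{\hC}{\widehat C}
\newcommand{\eps}{\varepsilon}

\title{Tensorial free convolution in every order:\\ a two-variable moment-cumulant formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonnin defined a free convolution for symmetric tensors of even order $p$ from the relation $M(z)=C(zM(z)^{p/2})$ between aggregated trace invariants and free cumulants. We prove a moment-cumulant formula for every order. It has a second variable, which enters through the reliability polynomial of the maps. It contains Bonnin's relation for even $p$ and corrects it for odd $p\geq3$. The resulting convolution describes the sum of two tensors with convergent distributions in Haar-random relative position. For odd $p\geq 3$, no operation on the original moment sequences can do this, and the two-variable moments are exactly the information required.

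We also prove a Mar\v{c}enko-Pastur theorem which includes sums of rank-one tensors, and a free Central Limit Theorem in every order. Finally, we realize the convolution on Gurau's resolvent in two cases: far out on the imaginary axis for tensors of bounded normalized injective norm, and on a whole half-line for convex tensors of even order with bounded first moment.
\end{abstract}

\section{Introduction}

Voiculescu's free convolution gives the limiting spectrum of the sum of two large symmetric matrices in generic position \cite{V}. It is computed from the identity $M(z)=C(zM(z))$ between the series of moments and of free cumulants \cite{Sp}. Tensors of order $p\geq3$ have no spectral theorem, but suitable sums of their trace invariants are the coefficients of a resolvent, introduced by Gurau \cite{G} and studied further in \cite{B2,JKM}. Bonnin \cite{B} took these sums as moments and stated the identity
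\begin{equation}\label{eq:scalar}
M(z)=C\big(zM(z)^{p/2}\big).
\end{equation}
He used it to convolve exponentially bounded moment sequences when $p$ is even. Convolution in odd order, and an analytic theory for sequences of faster growth, were left open.

The cumulants in \eqref{eq:scalar} are those of Bonnin and Bordenave \cite{BB}, who defined a notion of freeness and showed that Haar-rotated families of any orders satisfy it asymptotically. As explained in \cite[Section 2.2]{B}, its characterization by these cumulants was obtained for even orders only. Kunisky, Moore and Wein \cite{KMW} constructed finite free cumulants, one for each graph, which are additive in expectation for every $p$. Theories for local unitary invariance are developed in \cite{CGL,NP,BL}. To our knowledge, none of these works gives a convolution of the aggregated moments in odd order. Our contributions are the following.
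\begin{itemize}
\item[-] We prove a moment-cumulant formula for every $p$, of which \eqref{eq:scalar} is the bridgeless case.
\item[-] We obtain the free convolution in every order, and identify the smallest amount of information from which it can be computed when $p\geq3$ is odd.
\item[-] We extend the Mar\v{c}enko-Pastur theorem and the Central Limit Theorem of \cite{B}.
\item[-] We prove two analytic versions of the convolution, one of which allows divergent moment series.
\end{itemize}
We work with cumulants and Haar rotations throughout, and do not address the equivalence with the abstract definition of freeness in \cite{BB}. Nor do we claim that our moments are those of a probability measure, which is false in general \cite{JKM}.

\paragraph{Maps of tensors.}
Tensors are real, of dimension $N$, and symmetric unless stated otherwise. We write $T(x)=\langle T,x^{\otimes p}\rangle$, and $(U\cdot T)(x)=T(Ux)$ for $U\in O(N)$. A \emph{map} $\BB$ is a $p$-regular multigraph $(V,E)$, loops allowed, with a cyclic order of the half-edges at each vertex. If it has $\gamma(\BB)$ connected components, its trace invariant is
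\[
\BB(T)=N^{-\gamma(\BB)}\sum_{i\in[N]^E}\ \prod_{v\in V}T_{i_{\partial v}} .
\]
A \emph{distribution} $a$ is a real function $\BB\mapsto\BB(a)$ which depends only on the underlying multigraph and is multiplicative over components. Every tensor defines one, and convergence of distributions is pointwise. Let $\cB_n$ be the set of connected maps with $n$ unlabelled vertices, rooted at a half-edge. It is empty if $np$ is odd.

\paragraph{Non-crossing poset.}
A \emph{switch} re-pairs the four half-edges of two edges. Following \cite{BB}, write $\BB'\leq\BB$ if $\BB'$ is obtained from $\BB$ by switches, each of which increases $\gamma$ by one. The free cumulants are defined by
\[
\BB(a)=\sum_{\BB'\leq\BB}\kappa_{\BB'}(a).
\]
We denote by $a\oplus_pb$ the distribution with cumulants $\kappa_\BB(a)+\kappa_\BB(b)$ on connected maps. The dilation $\theta a$ multiplies the value of $a$ on a map with $n$ vertices by $\theta^n$.

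\subsection{Main results}

For a multigraph $\BB$, consider the reliability polynomial
\[
\rho_\BB(y)=\sum_{D\subset E\,:\ (V,E\setminus D)\text{ connected}}y^{|D|}.
\]
We define the \emph{polynomial moments} and \emph{polynomial cumulants} of $a$ by
\[
m_n(a;y)=\sum_{\BB\in\cB_n}\rho_\BB(y)\,\BB(a),\qquad
\kappa_n(a;y)=\sum_{\BB\in\cB_n}\rho_\BB(y)\,\kappa_\BB(a).
\]
Their values at $y=0$ are the moments $m_n(a)$ and the cumulants $\kappa_n(a)$ of \cite{B}. Set
\[
M_a(z,y)=1+\sum_{n\geq1}m_n(a;y)z^n,\qquad
\hM_a(z,y)=1+\sum_{n\geq1}\frac{2}{np}\,\partial_ym_n(a;y)\,z^n ,
\]
and define $C_a$ and $\hC_a$ in the same way from the $\kappa_n(a;y)$.

\begin{theorem}[Moment-cumulant formula in every order]\label{thm:MC}
Let $p\geq1$ and let $a$ be any distribution. Put
\[
w=z\,\hM_a(z,y)^{p/2},\qquad v=y-1+\frac{M_a(z,y)}{\hM_a(z,y)} .
\]
Then, in $\dR[y][[z]]$,
\begin{equation}\label{eq:MC}
M_a(z,y)=C_a(w,v),\qquad \hM_a(z,y)=\hC_a(w,v).
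\end{equation}
These relations determine each of $M_a$ and $C_a$ from the other.
\end{theorem}

A \emph{bridge} is an edge whose removal disconnects its component. Maps of even degree have none. Let $\beta(a)$ be the sum of $\BB(a)$ over the maps $\BB\in\cB_2$ whose root edge is a bridge.

\begin{corollary}\label{cor:scalar}
If $p$ is even, or more generally if $a$ vanishes on all maps with a bridge, then \eqref{eq:scalar} holds for $M_a(\cdot,0)$ and $C_a(\cdot,0)$. If $p$ is odd, then
\begin{equation}\label{eq:m4}
m_4(a)=\kappa_4(a)+p\,m_2(a)^2-p\,\beta(a)^2 .
\end{equation}
\end{corollary}

Relation \eqref{eq:scalar} would give \eqref{eq:m4} without its last term. Thus \cite[Theorem 1]{B}, which is stated for odd $p$ as well, fails whenever $\beta(a)\neq0$. This happens for $T(x)=\sum_ix_i^p$ in every odd order. Remark \ref{rk:check} confirms the correction by a direct count.

\paragraph{Convergence results.}
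Fix positive integers with $q_1+\dots+q_s=p$. For $l\leq k_N$ and $q\geq1$, let $x_l^{(q)}$ be a non-symmetric tensor of order $q$. All entries of these tensors are independent copies of one centered variable with variance $1$ and finite moments of all orders. Given deterministic real weights $\lambda_l=\lambda_{l,N}$, set
\[
\cW_N=N^{-p/2}\sum_{l\leq k_N}\lambda_l\ \mathrm{Sym}\big(x_l^{(q_1)}\otimes\dots\otimes x_l^{(q_s)}\big),
\]
where $\mathrm{Sym}$ averages over the permutations of the legs. Number the half-edges at each vertex of a map from $1$ to $p$, and cut them into consecutive \emph{slots} of lengths $q_1,\dots,q_s$. Call the numbered map \emph{admissible} if its edges match each slot, in increasing order, with another slot of the same length. Let $\alpha(\BB)$ be the proportion of numberings of $\BB$ which are admissible.

\begin{theorem}[Mar\v{c}enko-Pastur theorem]\label{thm:MP}
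Assume that $N^{-1}\sum_l\lambda_l^n\to t_n\in\dR$ for every $n\geq1$. Then $\cW_N$ converges in probability to the distribution with cumulants $\kappa_\BB=t_n\,\alpha(\BB)$ for $\BB\in\cB_n$. For connected $\BB$, the variance of $\BB(\cW_N)$ is $O(1/N)$, and it is $O(1/N^2)$ if $p$ or $s$ is even.
\end{theorem}

The Wishart tensors of \cite{B} correspond to $s=2$; see Remark \ref{rk:MP} for the constants. The sum of rank-one tensors, which is set aside in \cite{B}, corresponds to $s=p$. If $\lambda_l=1$ and $k_N/N\to t$, its limit has cumulant $t$ on \emph{every} connected map.

\begin{corollary}[Free CLT]\label{cor:CLT}
Let $p\geq2$ and let $(a_i)$ be distributions with $\sup_i|\BB(a_i)|<\infty$ for each $\BB$. Assume that $m_1(a_i)=0$ and that $m_2(a_i;y)=\mu(y)$ does not depend on $i$, with $\mu(0)=1$. Then the polynomial moments of $k^{-1/2}(a_1\oplus_p\dots\oplus_pa_k)$ converge to those given by \eqref{eq:MC} with $C(w,v)=1+w^2\mu(v)$. At $y=0$, the limit is the semicircular sequence of order $p$, defined by $M=1+z^2M^p$, if and only if $\beta(a_1)=0$.
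\end{corollary}

\paragraph{Free convolution of tensors.}
From now on $U=U_N$ is Haar distributed on $O(N)$. Define the $R$-transform by $R_a(w,v)=(C_a(w,v)-1)/w$.

\begin{theorem}[Convolution in every order]\label{thm:conv}
Let $p\geq1$, and let $A_N,B_N$ be deterministic tensors of order $p$ whose distributions converge to $a,b$. Then the distribution of $A_N+U\cdot B_N$ converges in probability to $a\oplus_pb$. Its polynomial moments are determined by those of $a$ and $b$, through \eqref{eq:MC} and
\[
R_{a\oplus_pb}=R_a+R_b .
\]
\end{theorem}

For even $p$, setting $y=0$ gives the convolution of \cite{B}. For odd $p$, nothing in the second variable can be discarded, even if one only wants the ordinary moments of the sum.

\begin{theorem}[Optimality]\label{thm:opt}
Let $p\geq3$ be odd.
\begin{enumerate}
\item[(i)] There are tensors $A,\tilde A$ with $m_n(A)=m_n(\tilde A)$ for all $n$, but $m_4(A\oplus_p\tilde A)\neq m_4(\tilde A\oplus_p\tilde A)$.
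\item[(ii)] Fix a distribution $b$ with $\beta(b)\neq0$. Two distributions $a,\tilde a$ satisfy $m_n(a\oplus_p\theta b)=m_n(\tilde a\oplus_p\theta b)$ for all $n\geq1$ and $\theta>0$ if and only if they have the same polynomial moments.
\end{enumerate}
\end{theorem}

\paragraph{Analytic convolution.}
Let $\phi$ be a standard Gaussian vector in $\dR^N$. Whenever the expectations exist and $\Xi_T(z)\neq 0$, set
\[
\Xi_T(z)=\dE\, e^{zT(\phi)/p},\qquad
\cM_T(z)=\frac{\dE\big[|\phi|^2e^{zT(\phi)/p}\big]}{N\,\Xi_T(z)}=1+\frac pN\,\frac{z\,\Xi_T'(z)}{\Xi_T(z)} .
\]
The last equality is Gaussian integration by parts. Gurau's resolvent is $z^{-1}\cM_T(1/z)$. Wick's formula gives the identity of formal series \cite{G,JKM}
\begin{equation}\label{eq:wick}
\log\Xi_T(z)=\frac Np\sum_{n\geq1}\frac{m_n(T)}{n}z^n .
\end{equation}
We use the normalized injective norm
\[
\|T\|=N^{p/2-1}\max_{|u_1|=\dots=|u_p|=1}|\langle T,u_1\otimes\dots\otimes u_p\rangle| .
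\]
It is the operator norm for $p=2$, and it is of order one for Gaussian Wigner tensors.

\begin{theorem}[Bounded tensors]\label{thm:bounded}
Let $p\geq2$. In the setting of Theorem \ref{thm:conv}, assume $\|A_N\|+\|B_N\|\leq1$. Then the series $M,\hM,C,\hC$ of $a$, $b$ and $a\oplus_pb$ converge near $(0,0)$. Moreover, there is $c_p>0$ such that, for all $z\in i[-c_p,c_p]$,
\[
\cM_{A_N+U\cdot B_N}(z)\longrightarrow M_{a\oplus_pb}(z,0)\quad\text{in probability.}
\]
\end{theorem}

For even $p$, call $T$ \emph{convex} if $x\mapsto T(x)$ is convex. Then $T(x)\geq0$, and $\cM_T$ is defined on $(-\infty,0]$.

\begin{theorem}[Convex tensors]\label{thm:convex}
Let $p$ be even, and let $A_N,B_N$ be deterministic convex tensors with bounded first moments $m_1$. Assume that $\cM_{A_N}\to M_1$ and $\cM_{B_N}\to M_2$ pointwise on $(-\infty,0]$. Then, almost surely, $\cM_{A_N+U\cdot B_N}$ converges pointwise on $(-\infty,0]$ to a deterministic function $M_3$.

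For $i=1,2,3$, the map $z\mapsto zM_i(z)^{p/2}$ is an increasing homeomorphism onto an interval $D_i$, so that \eqref{eq:scalar} defines a function $C_i$ on $D_i$. We have $D_3\subset D_1\cap D_2$ and
\[
C_3=C_1+C_2-1\quad\text{on }D_3 ,
\]
and this determines $M_3$.
\end{theorem}

Nothing is assumed here about higher moments. For instance, the theorem applies to $\sum_ix_i^p$ with $p\geq4$, whose moment series has radius of convergence zero by \eqref{eq:wick}. This settles, for convex tensors, the question raised at the end of \cite{B}.

\subsection{Organization of the paper}
Section \ref{sec:mom} describes the poset and proves Theorem \ref{thm:MC}. Section \ref{sec:laws} treats Wishart tensors and the CLT. Section \ref{sec:conv} contains the proofs of Theorems \ref{thm:conv} to \ref{thm:convex}.

\section{Moments and free cumulants for tensors}\label{sec:mom}

\subsection{Maps of tensors}

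Let $H$ be a set of $2k$ half-edges, split into vertices whose degrees may for now be arbitrary. A \emph{labelled map} is a pairing $\sigma$ of $H$, which we also view as an involution. For a partition $\pi$ of $H$, let $\#\pi$ be its number of blocks. Let $\gamma(\pi)$ be the number of components obtained by joining the vertices met by a common block.

Let $\Delta_\pi\in(\dR^N)^{\otimes H}$ be the indicator of the multi-indices which are constant on the blocks of $\pi$. If the vertices carry tensors $T_v$, not necessarily symmetric, the trace invariant of $\sigma$ is $N^{-\gamma(\sigma)}\langle\Delta_\sigma,\bigotimes_vT_v\rangle$. Writing $\vee$ for the join of partitions, we have
\begin{equation}\label{eq:nu}
N^{-\gamma(\sigma)}\big\langle\Delta_\sigma,\,N^{\gamma(\pi)-k}\Delta_\pi\big\rangle=N^{\nu(\sigma,\pi)},\qquad
\nu(\sigma,\pi):=\gamma(\pi)+\#(\sigma\vee\pi)-k-\gamma(\sigma).
\end{equation}

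In the $p$-regular case, $H=[n]\times[p]$. The group of order $n!\,p^n$ which permutes the vertices and rotates each of them acts freely on the pairs $(\sigma,h)$ with $\sigma$ connected and $h\in H$. Its orbits form $\cB_n$. So, for any function $f$ of a multigraph with a marked edge,
\begin{equation}\label{eq:root}
\sum_{\BB\in\cB_n}f(\BB,\text{root edge})=\frac1{(n-1)!\,p^{n-1}}\sum_{\sigma\text{ connected}}\ \frac2{np}\sum_{e\in\sigma}f(\sigma,e).
\end{equation}

\subsection{Non-crossing poset}

Let $\cI(\sigma,\pi)$ be the following bipartite multigraph. Its vertices are the components of $\pi$ and the blocks of $\sigma\vee\pi$. Each block of $\pi$ gives one edge, between the component and the block which contain it.

\begin{lemma}\label{lem:poset}
Let $\sigma,\tau$ be pairings and $\pi$ a partition of $H$.
\begin{enumerate}
\item[(a)] $\nu(\sigma,\pi)\leq(\#\pi-k)+(\gamma(\sigma\vee\pi)-\gamma(\sigma))$, with equality if and only if $\cI(\sigma,\pi)$ is a forest.
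\item[(b)] $\nu(\sigma,\tau)\leq0$, with equality if and only if $\tau\leq\sigma$.
\item[(c)] The set $\{\tau:\tau\leq\sigma\}$ is the product of the corresponding sets for the components of $\sigma$. If $\sigma$ is connected, then $\tau\leq\sigma$ if and only if $\cI(\sigma,\tau)$ is a tree.
\end{enumerate}
\end{lemma}

\begin{proof}
The graph $\cI(\sigma,\pi)$ has $\gamma(\pi)+\#(\sigma\vee\pi)$ vertices, $\#\pi$ edges and $\gamma(\sigma\vee\pi)$ components. This gives (a), and the inequality in (b) follows from $\gamma(\sigma\vee\tau)\leq\gamma(\sigma)$.

The blocks of $\sigma\vee\tau$ are cycles whose edges alternate between $\sigma$ and $\tau$. A switch of $\sigma$ changes their number by at most one. If $\sigma\neq\tau$, some switch splits off a cycle of length two. Hence $d=k-\#(\sigma\vee\tau)$ is the least number of switches leading from $\sigma$ to $\tau$, and $\nu(\sigma,\tau)=\gamma(\tau)-\gamma(\sigma)-d$. In particular, one switch increases $\gamma$ by at most one. So $\nu(\sigma,\tau)=0$ if and only if some sequence of switches from $\sigma$ to $\tau$ increases $\gamma$ at each step. This proves (b).

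By (a), $\nu(\sigma,\tau)=0$ forces $\gamma(\sigma\vee\tau)=\gamma(\sigma)$, so $\tau$ preserves the components of $\sigma$. For such $\tau$, $\nu$ is a sum of nonpositive contributions of these components. Together with (a) and (b), this gives (c).
\end{proof}

By (c), cumulants are multiplicative over components. Conversely, any real numbers indexed by the connected $p$-regular multigraphs are the cumulants of a unique distribution. Thus $\oplus_p$ is well defined.

A \emph{tree pair} is an isomorphism class of triples $(\sigma,\tau,h)$, where $\sigma,\tau$ are $p$-regular maps on the same half-edges, $h$ is a half-edge, and $\cI(\sigma,\tau)$ is a tree. We do \emph{not} require $\sigma$ to be connected. Connected rooted maps have no automorphisms, so we can fix once and for all an orientation $(h_1,h_2)$ of each of their edges. On the root edge, we let $h_2$ be the root.

\begin{lemma}\label{lem:dec}
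Tree pairs are in bijection with the following data: a connected rooted map $\BB_0$ and, for each edge $(h_1,h_2)$ of $\BB_0$, either nothing or a tree pair $(\sigma',\tau',h')$. The root is that of $\BB_0$, and $\tau$ is the disjoint union of $\BB_0$ and the $\tau'$. The map $\sigma$ is obtained from the union of $\BB_0$ and the $\sigma'$ by the replacements
\[
\{h_1,h_2\},\ \{h',\sigma'h'\}\quad\longrightarrow\quad\{h_1,h'\},\ \{\sigma'h',h_2\}.
\]
Moreover, if $\tau$ has no bridge, then $\sigma$ is connected.
\end{lemma}

\begin{proof}
Given $(\sigma,\tau,h)$, let $\BB_0$ be the component of $\tau$ containing $h$. Deleting $\BB_0$ from the tree $\cI(\sigma,\tau)$ leaves one subtree for each edge $(h_1,h_2)$ of $\BB_0$. If $\sigma h_1=h_2$, this subtree is a single block, and we record nothing. Otherwise, let $\tau'$ be the union of the components of $\tau$ in the subtree, and let $h'=\sigma h_1$. Let $\sigma'$ agree with $\sigma$ on the half-edges of $\tau'$, except that it pairs $h'$ with $\sigma h_2$. Then $\cI(\sigma',\tau')$ is the subtree, so $(\sigma',\tau',h')$ is a tree pair.

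Conversely, the replacements attach each tree $\cI(\sigma',\tau')$ to the vertex $\BB_0$ by one edge, so they produce a tree pair. The two constructions are inverse to each other.

If $\tau$ has no bridge, then $\BB_0$ stays connected when its root edge is deleted. By induction, so does each $\sigma'$, and therefore so does $\sigma$.
\end{proof}

This is the decomposition used in \cite{B}. When $\tau$ has bridges, it may produce a disconnected $\sigma$. We now weight the tree pairs in a way which is compatible with the decomposition and which vanishes on these terms.

\subsection{Moment-cumulant formula}

Let $\Lambda=\dR[y][[z]]$, and adjoin an element $\eps$ with $\eps^2=0$. A \emph{network} is a multigraph $(V,E)$ with two marked vertices, possibly equal, called its poles, and with a weight $x_e+\eps y_e\in\Lambda[\eps]$ on each edge. Its \emph{value} is
\[
\sum_{F\subset E}\chi(F)\prod_{e\in F}x_e\prod_{e\notin F}y_e .
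\]
Here $\chi(F)=1$ if $(V,F)$ is connected, $\chi(F)=\eps$ if $(V,F)$ has two components and each contains a pole, and $\chi(F)=0$ otherwise. The value is $\Lambda$-linear in each weight. A single edge between two distinct poles has its weight as value. Two rules hold.
\begin{itemize}
\item[(S1)] Values multiply when networks are composed in series.
\item[(S2)] Replacing an edge by a network with distinct poles has the same effect as giving this edge the value of the network as its weight.
\end{itemize}
Indeed, in both cases a component of one piece which contains none of its poles forces $\chi=0$. In (S1), if $F$ separates the poles of both pieces, then the middle component contains no pole, in agreement with $\eps^2=0$. In (S2), the subsets with $\chi=1$ act as a present edge and those with $\chi=\eps$ as an absent one.

These are the reduction rules of the random-cluster model with cluster weight zero, see \cite{So}. The equation we derive is modelled on the Dyson equation of field theory \cite{CJT}, and $v$ plays the role of the overlap in replica computations.

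\begin{proof}[Proof of Theorem \ref{thm:MC}]
For a rooted map $(\sigma,h)$, delete the root edge, take its endpoints as poles, and give every other edge the weight $G$. Denote the value of this network by $\sigma^\circ[G]$. It is zero if $\sigma$ is disconnected.

Let $\BB\in\cB_n$ have root edge $e$, and let $x,u\in\Lambda$. We have $\BB^\circ[1+\eps u]=\rho_{\BB\setminus e}(u)+\eps\eta$ for some $\eta\in\Lambda$. Splitting the connected spanning subgraphs of $\BB$ according to whether they contain $e$ gives $\rho_\BB(u)=(1+u)\rho_{\BB\setminus e}(u)+\eta$. Hence, for $G=x(1+\eps u)$,
\begin{equation}\label{eq:value}
G\,\BB^\circ[G]=x^{np/2}\Big(\rho_{\BB\setminus e}(u)+\eps\big(\rho_\BB(u)-\rho_{\BB\setminus e}(u)\big)\Big).
\end{equation}
The sum of $\rho_{\BB\setminus e}$ over all edges $e$ is $\rho_\BB'$. So \eqref{eq:root} gives
\begin{equation}\label{eq:hat}
\sum_{\BB\in\cB_n}\rho_{\BB\setminus e}(u)\,\BB(a)=\frac2{np}\,\partial_ym_n(a;u),
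\end{equation}
and likewise for the cumulants.

Put $Q=1+\eps y$, and define
\[
P=\sum_{n\geq1}z^n\sum_{\BB\in\cB_n}\BB(a)\,\BB^\circ[Q],\qquad \mathbf M=1+QP .
\]
By \eqref{eq:value} and \eqref{eq:hat}, we have $\mathbf M=\hM_a+\eps(M_a-\hM_a)$, and therefore
\begin{equation}\label{eq:G}
Q\mathbf M=\hM_a\,(1+\eps v).
\end{equation}
Now expand $\BB(a)$ in cumulants. By Lemma \ref{lem:poset}(c), and since disconnected maps have value zero,
\[
P=\sum_{\text{tree pairs }(\sigma,\tau,h)}z^{|V(\sigma)|}\,\kappa_\tau(a)\,\sigma^\circ[Q].
\]
We apply Lemma \ref{lem:dec} to this sum, using the multiplicativity of $\kappa_\tau$.

A non-root edge of $\BB_0$ is either kept, or replaced by an edge, the network $\sigma'^\circ$ and another edge in series. By (S1) and (S2), summing over these choices gives it the weight $Q+QPQ=Q\mathbf M$.

If a tree pair is inserted in the root edge of $\BB_0$, then the root edge of $\sigma$ is $\{\sigma'h',h\}$. So the edge $\{h_1,h'\}$ and the network $\sigma'^\circ$ are added in series to the rest. The root edge thus contributes the factor $1+QP=\mathbf M$. Altogether,
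\[
P=\mathbf M\sum_{n\geq1}z^n\sum_{\BB_0\in\cB_n}\kappa_{\BB_0}(a)\,\BB_0^\circ[Q\mathbf M].
\]
Multiply by $Q$ and add $1$. Using \eqref{eq:G}, \eqref{eq:value} with $x=\hM_a$ and $u=v$, and \eqref{eq:hat} for the cumulants, we obtain
\[
\hM_a+\eps(M_a-\hM_a)=\hC_a(w,v)+\eps\big(C_a(w,v)-\hC_a(w,v)\big).
\]
This is \eqref{eq:MC}. Finally, $w=z+O(z^2)$ and $v=y+O(z)$. So the coefficient of $z^n$ in the first relation expresses $m_n(a;y)-\kappa_n(a;y)$ through the polynomial moments and cumulants of smaller index. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scalar}]
By \eqref{eq:hat}, the coefficient of $z^n$ in $(M_a-\hM_a)(z,0)$ is the sum of $\BB(a)$ over the maps of $\cB_n$ whose root edge is a bridge. In particular,
\begin{equation}\label{eq:beta}
\partial_ym_2(a;0)=p\,\big(m_2(a)-\beta(a)\big).
\end{equation}
If $a$ vanishes on maps with a bridge, then at $y=0$ we have $\hM_a=M_a$ and $v=0$, which gives \eqref{eq:scalar}.

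If $p$ is odd, then only even powers of $z$ occur in $M_a$, and $\kappa_2(a;y)=m_2(a;y)$. At $y=0$,
\[
w^2=z^2+p(m_2-\beta)z^4+O(z^6),\qquad v=\beta z^2+O(z^4).
\]
The coefficient of $z^4$ in \eqref{eq:MC} is then $m_4=\kappa_4+p(m_2-\beta)m_2+p(m_2-\beta)\beta$, which is \eqref{eq:m4}.
\end{proof}

\begin{remark}\label{rk:check}
Let $p=3$. On two vertices there are $9$ labelled maps with a bridge, of value $d$ say, and $6$ with three parallel edges, of value $f$. Thus $m_2=3d+2f$ and $\beta=d$. Four vertices split into two pairs in $3$ ways, and there are $18$ switches between the two components. When both components have a bridge, the $2$ switches between the bridges leave the map disconnected. By \eqref{eq:root},
\[
m_4-\kappa_4=\tfrac3{162}\big(18(9d+6f)^2-2(9d)^2\big)=3m_2^2-3d^2 .
\]
\end{remark}

\section{Higher order laws}\label{sec:laws}

\subsection{Wishart tensors}

\begin{proof}[Proof of Theorem \ref{thm:MP}]
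Let $Y$ be defined as $\cW_N$ but without $\mathrm{Sym}$. Put $t_{n,N}=N^{-1}\sum_l\lambda_l^n$, and let $c_j$ be the classical cumulants of the entries, so that $c_1=0$ and $c_2=1$.

Expand $\dE\,Y^{\otimes n}$ in classical cumulants. This gives a sum over the partitions $\Pi$ of the $ns$ slots in which each block consists of at least two slots of equal length. Such a $\Pi$ induces a partition $\pi$ of the half-edges: a block of slots of length $q$ gives $q$ blocks, one for each position. The tensor indices must be constant on the blocks of $\pi$, and the index $l$ must be constant on each component $K$ of $\pi$. By \eqref{eq:nu}, for every labelled map $\sigma$ with $n$ vertices,
\begin{equation}\label{eq:wishart}
\dE\,\sigma(Y)=\sum_\Pi N^{\nu(\sigma,\pi)}\prod_{B\in\Pi}c_{|B|}\prod_Kt_{|K|,N},
\end{equation}
where $|K|$ is the number of vertices of $K$. If $\pi$ is not a pairing, then $\#\pi<np/2$, and $\nu(\sigma,\pi)\leq-1$ by Lemma \ref{lem:poset}(a). The pairings which occur are exactly the admissible maps. By Lemma \ref{lem:poset}(b),
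\[
\dE\,\sigma(Y)\longrightarrow\sum_{\tau\leq\sigma,\ \tau\text{ admissible}}\ \prod_Kt_{|K|}.
\]
Now $\sigma(\cW_N)$ is the average of $\sigma(Y)$ over all renumberings of the half-edges at each vertex, and renumbering preserves the order $\leq$. Hence $\dE\,\sigma(\cW_N)\to\sum_{\tau\leq\sigma}\prod_Kt_{|K|}\alpha(K)$, where $K$ runs over the components of $\tau$. This is the announced limit.

For the variance, let $\sigma,\sigma'$ be connected and apply \eqref{eq:wishart} to $\sigma\sqcup\sigma'$. The partitions which do not link the two maps contribute exactly $\dE\sigma(Y)\,\dE\sigma'(Y)$. For the others, Lemma \ref{lem:poset}(a) gives $\nu\leq-1$. Equality requires that $\pi$ be an admissible map and that $\cI(\sigma\sqcup\sigma',\pi)$ be a tree.

If $p$ is even, no map has a bridge. If $s$ is even, an admissible map has no bridge either, because the graph formed by its matched slots is $s$-regular. In both cases Lemma \ref{lem:dec} rules out equality, since $\sigma\sqcup\sigma'$ is disconnected, and so $\nu\leq-2$. Averaging over renumberings gives the variance bounds, and convergence in probability follows.
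\end{proof}

\begin{remark}\label{rk:MP}
Take $p=2q$ and $q_1=q_2=q$. There are $2^{n-1}(n-1)!$ connected admissible maps on $n$ labelled vertices, so \eqref{eq:root} gives $\kappa_n=t_nq^{1-n}$. The free Poisson sequence $\kappa_n=t$ is therefore obtained for $\lambda_l=q$ and $k_N/N\to t/q$. The normalization in \cite[Section 3.1]{B} amounts to $\lambda_l=(q!)^{-1/q}$ and $k_N/N\to t$. It yields the first moment $t(q!)^{-1/q}$, so it has to be changed when $q\geq2$.
\end{remark}

\subsection{Central Limit Theorem}

\begin{proof}[Proof of Corollary \ref{cor:CLT}]
There is at most one $p$-regular multigraph with one vertex. So $m_1(a_i)=0$ implies $\kappa_1(a_i;y)=0$ and $\kappa_2(a_i;y)=\mu(y)$. The normalized sum has the same first two polynomial cumulants, and its $n$-th one is $O(k^{1-n/2})$ for $n\geq3$. Convergence follows from the recursion in Theorem \ref{thm:MC}.

Write $\beta=\beta(a_1)$. By \eqref{eq:beta}, the limit satisfies $\hC(w,0)=1+(1-\beta)w^2$. At $y=0$, the system \eqref{eq:MC} has a unique solution $(M,\hM)$. If $\beta=0$, this solution is $\hM=M=1+z^2M^p$, with $v=0$. If $\beta\neq0$, then $p$ is odd and \eqref{eq:m4} gives $m_4=p(1-\beta^2)$, whereas the fourth semicircular moment is $p$.
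\end{proof}

\section{Tensorial free convolution}\label{sec:conv}

\subsection{Vanishing of mixed cumulants}

The next proposition shows that the cumulants of \cite{BB} need no modification in odd order. Its proof expands an invariant tensor over pairings, as is done in \cite{KMW}.

\begin{proposition}\label{prop:mixed}
Consider two finite families of deterministic tensors of dimension $N$, of arbitrary orders and not necessarily symmetric. Assume that each trace invariant formed within one family is bounded in $N$. Rotate the second family by $U$. Let $\sigma$ be a labelled map whose vertices carry tensors $T_v$ from these families. If some edge of $\sigma$ joins the two families, then $\dE|\kappa_\sigma((T_v))|^2=O(1/N)$.
\end{proposition}

\begin{proof}
Call a map \emph{pure} if none of its edges joins the two families. The cumulant of a pure map is bounded and does not depend on $U$. We may rotate the first family by an independent Haar matrix, since this does not change the joint law of the invariants.

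Consider the vertices of one family, and suppose that they have $2k$ half-edges. The expectation of the tensor product of their tensors is $O(N)$-invariant. By the first fundamental theorem for the orthogonal group \cite{W}, it is a linear combination of the $\Delta_\tau$ with $\tau$ a pairing. Write it as $\sum_\tau N^{\gamma(\tau)-k}c_\tau\Delta_\tau$. By \eqref{eq:nu}, the invariant of any pairing $\sigma_0$ of these half-edges equals $\sum_\tau N^{\nu(\sigma_0,\tau)}c_\tau$. By Lemma \ref{lem:poset}(b),
\[
N^{\nu(\sigma_0,\tau)}=\mathbf 1_{\tau\leq\sigma_0}+O(1/N).
\]
The matrix $(\mathbf 1_{\tau\leq\sigma_0})$ is invertible and the invariants are bounded. Hence $c_\tau=\kappa_\tau+O(1/N)$. If the family has an odd number of half-edges, the expectation is zero and no map is pure.

Multiply the expansions for the two families and use \eqref{eq:nu} again. For every $\sigma$, connected or not, we get
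\[
\dE\,\sigma((T_v))=\varphi(\sigma)+O(1/N),\qquad\varphi(\sigma):=\sum_{\tau\leq\sigma,\ \tau\text{ pure}}\kappa_\tau .
\]
By Lemma \ref{lem:poset}(c), $\varphi(\sigma\sqcup\sigma)=\varphi(\sigma)^2$. Applying the estimate to $\sigma\sqcup\sigma$ gives $\dE|\sigma((T_v))-\varphi(\sigma)|^2=O(1/N)$. The M\"obius inverse of $\varphi$ vanishes on maps which are not pure, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $\BB$ be connected, and expand $\kappa_\BB(A_N+U\cdot B_N)$ by multilinearity. Two of the terms are $\kappa_\BB(A_N)$ and $\kappa_\BB(B_N)$. All the others tend to zero in probability by Proposition \ref{prop:mixed}. This proves the convergence. Summing against $\rho_\BB$ gives $C_{a\oplus_pb}=C_a+C_b-1$, and Theorem \ref{thm:MC} gives the rest.
\end{proof}

\subsection{Necessity of the second variable}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
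(i) Maps with two vertices are minimal when $p$ is odd, so $m_2$ and $\beta$ are additive under $\oplus_p$. By \eqref{eq:m4},
\begin{equation}\label{eq:m4sum}
m_4(a\oplus_pb)=m_4(a)+m_4(b)+2p\,m_2(a)m_2(b)-2p\,\beta(a)\beta(b).
\end{equation}
For a tensor $T$, Wick's formula and integration by parts give
\[
Np^2\beta(T)=|\dE\nabla T(\phi)|^2=|\dE\,\phi\,T(\phi)|^2 .
\]
In dimension $2$, take
\[
A(x)=\mathrm{Re}\,(x_1+ix_2)^p,\qquad\tilde A(x)=x_1(x_1^2+x_2^2)^{(p-1)/2}.
\]
In polar coordinates these are $r^p\cos p\vartheta$ and $r^p\cos\vartheta$. Thus $A(\phi)$ and $\tilde A(\phi)$ have the same law, and the two tensors have the same moments by \eqref{eq:wick}. However $\beta(A)=0<\beta(\tilde A)$, and \eqref{eq:m4sum} concludes. Block-diagonal copies of $A$ and $\tilde A$ have the same distributions, so the example exists in arbitrarily large dimension.

(ii) Equal polynomial moments give equal moments of the sums, by Theorem \ref{thm:MC}. Conversely, suppose that the moments of the sums agree but $M_a\neq M_{\tilde a}$. By homogeneity, $\theta a\oplus_pb$ and $\theta\tilde a\oplus_pb$ have the same moments, as polynomials in $\theta$. Since $C_a\neq C_{\tilde a}$, there is a least $n$ such that
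\[
D(y):=\kappa_n(a;y)-\kappa_n(\tilde a;y)=d\,y^j+O(y^{j+1})\quad\text{with }d\neq0 .
\]
Write \eqref{eq:MC} at $y=0$ for both sums. Their cumulant series agree modulo $\theta^n$, hence so do their series $M,\hM,w,v$. The two series $M$ are equal by assumption. Let $X,\dot w,\dot v$ be the coefficients of $\theta^n$ in the differences of the series $\hM,w,v$. Taking this coefficient in \eqref{eq:MC} gives
\begin{align*}
0&=w^nD(v)+\partial_1C_b(w,v)\,\dot w+\partial_2C_b(w,v)\,\dot v,\\
X&=\tfrac2{np}\,w^nD'(v)+\partial_1\hC_b(w,v)\,\dot w+\partial_2\hC_b(w,v)\,\dot v,
\end{align*}
where $w=z+O(z^3)$ and $v=\beta z^2+O(z^4)$ now refer to $b$, and $\beta=\beta(b)$. The definitions of $w$ and $v$ give
\[
\dot w=\big(\tfrac p2z+O(z^3)\big)X,\qquad\dot v=\big(-1+O(z^2)\big)X .
\]
By \eqref{eq:beta}, $\partial_1C_b=2m_2(b)z+O(z^3)$ and $\partial_2C_b=p(m_2(b)-\beta)z^2+O(z^4)$. Similarly, $\partial_1\hC_b=O(z)$ and $\partial_2\hC_b=O(z^2)$. The two equations become
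\[
0=w^nD(v)+\big(p\beta z^2+O(z^4)\big)X,\qquad\big(1+O(z^2)\big)X=\tfrac2{np}\,w^nD'(v).
\]
Substitute the second in the first. The coefficient of $z^{n+2j}$ gives $d\,\beta^j(1+2j/n)=0$, a contradiction.
\end{proof}

\subsection{$R$-transform and subordination for bounded tensors}

The change of variables $\Phi_a(z,y)=(w,v)$ of Theorem \ref{thm:MC} is formally invertible, and $C_a=M_a\circ\Phi_a^{-1}$. With $\omega_a=\Phi_a^{-1}\circ\Phi_{a\oplus_pb}$, and $\omega_b$ defined likewise, the additivity of $R$ takes the subordination form
\[
M_{a\oplus_pb}=M_a\circ\omega_a+M_b\circ\omega_b-1 .
\]
Under the assumptions of Theorem \ref{thm:bounded}, this is an identity between holomorphic functions near the origin. For $p\geq3$ the number of maps grows faster than exponentially, so convergence cannot be obtained by bounding them one at a time. We use the forest formula \cite{BK,AR}, in the form given in \cite{RW}. Recall that $\dE|\phi|^m\leq(N+m)^{m/2}$ for all integers $m\geq1$.

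\begin{lemma}\label{lem:growth}
Let $p\geq2$ and $K=ep(4+4p)^{p/2}$. If $\|T\|\leq1$, then $|m_n(T;y)|\leq K^n$ for all $n\leq N$ and all complex $y$ with $|y|\leq1$.
\end{lemma}

\begin{proof}
Let $\cT$ be a spanning tree of a connected multigraph on $[n]$, and let $u\in[0,1]^\cT$. Let $u_{ij}$ be the minimum of $u$ on the path from $i$ to $j$ in $\cT$, with $u_{ii}=1$. If the edges receive independent uniform weights, the maximal spanning tree is $\cT$ with probability $\int\prod_{ij\notin\cT}u_{ij}\,du$. These probabilities sum to one. Applying this to each connected spanning subgraph of $\sigma$ gives
\[
\rho_\sigma(y)=\sum_{\cT\subset\sigma}\int\prod_{ij\in\sigma\setminus\cT}(u_{ij}+y)\,du .
\]
The matrix $(u_{ij})$ is positive semidefinite, since it is the average over $t\in[0,1]$ of the matrices $(\mathbf 1_{u_{ij}>t})$ of equivalence relations. Let $\psi_1,\dots,\psi_n$ be jointly Gaussian standard vectors with $\dE\psi_i\psi_j^\top=u_{ij}I$, independent of $\phi$. Put $\phi_i=\psi_i+\sqrt y\,\phi$, so that $\dE\phi_i\phi_j^\top=(u_{ij}+y)I$. By \eqref{eq:root} and Wick's formula,
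\[
N(n-1)!\,p^{n-1}m_n(T;y)=\sum_\cT\int\dE X_\cT\,du .
\]
Here $\cT$ runs over the sets of $n-1$ disjoint pairs of half-edges which form a tree on $[n]$. There are at most $n^{n-2}p^{2n-2}$ of them. The scalar $X_\cT$ is the contraction of $n$ copies of $T$ along $\cT$, with $\phi_i$ placed on each of the $r_i$ remaining legs at vertex $i$. We have $\sum_ir_i=2\ell$, where $\ell=np/2-n+1\leq np/2$.

Expand the $\phi_i$ by multilinearity and contract the tree from its leaves. This gives
\[
|X_\cT|\leq N^{n(1-p/2)}\prod_i(|\psi_i|+|\phi|)^{r_i}.
\]
By the inequalities of H\"older and Minkowski,
\[
\dE|X_\cT|\leq N^{n(1-p/2)}\,4^\ell(N+2\ell)^\ell\leq N(4+4p)^{np/2}.
\]
The lemma follows, because $n^{n-2}/(n-1)!\leq e^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Since $\|A_N+U\cdot B_N\|\leq1$, the bound of Lemma \ref{lem:growth} passes to $a$, $b$ and $a\oplus_pb$, for all $n$. So their series $M$ and $\hM$ converge for $|z|<1/K$ and $|y|<1$. The Jacobian determinant of $\Phi$ at the origin is $1$. Hence $C=M\circ\Phi^{-1}$ and $\hC=\hM\circ\Phi^{-1}$ are holomorphic near the origin.

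Now let $\|T\|\leq1$, and set $L(z)=\frac Np\sum_{n=1}^Nm_n(T)z^n/n$. For $|z|\leq1/(2K)$ we have $|L(z)|\leq2NK|z|\leq N$ and $|zL'(z)|\leq N$. By Cauchy's estimate, the coefficient of $z^n$ in $e^L$ is at most $e^N(2K)^n$ in modulus. By \eqref{eq:wick}, $e^L$ and $\Xi_T$ have the same Taylor polynomial $P$ of degree $N$.

Let $z$ be imaginary, with $|z|\leq c_p:=1/(100K)$. Then
\[
|e^L-P|+|z(e^L-P)'|\leq e^N\sum_{n>N}(n+1)50^{-n}=O\big(N(e/50)^N\big).
\]
The bound $|T(\phi)|\leq N^{1-p/2}|\phi|^p$ gives $\dE|T(\phi)|^{N+1}\leq(NK)^{N+1}$. By Taylor's formula for a characteristic function,
\[
|\Xi_T-P|+|z(\Xi_T-P)'|\leq\frac{2(NK|z|)^{N+1}}{N!}=O\big(N(e/100)^N\big).
\]
Since $|e^{-L}|\leq e^{N/50}$, we obtain $\Xi_T=e^L(1+\eta)$ with $|\eta|+|z\eta'|=O(e^{-2N})$, uniformly in $T$ and $z$. So $\Xi_T(z)\neq0$ for large $N$, and
\[
\cM_T(z)=1+\sum_{n=1}^Nm_n(T)z^n+O(e^{-2N}).
\]
Take $T=A_N+U\cdot B_N$. Each term converges in probability by Theorem \ref{thm:conv}, and the $n$-th term is bounded by $100^{-n}$. This completes the proof.
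\end{proof}

\subsection{Convex tensors}

In this subsection $p=2q$ is even. For matrices, the $R$-transform is known to govern rank-one spherical integrals \cite{GM}. We use such integrals as a substitute for cumulants. The first lemma allows us to average over $U$ at any coupling. It relies on the comparison between the mass of an even log-concave function and its central sections, which goes back to Hensley \cite{H}.

\begin{lemma}\label{lem:anneal}
Let $N\geq2$ and $z\leq0$, and let $A,B$ be convex with $m_1(A)+m_1(B)\leq K_0$. Then $Z(U)=\Xi_{A+U\cdot B}(z)$ satisfies
\[
\dE[Z]\ \dE[1/Z]\leq K_1N,
\]
where $K_1$ depends only on $z$ and $K_0$.
\end{lemma}

\begin{proof}
Fix $U$ and a unit vector $\theta$. Put $T=A+U\cdot B$ and
\[
V(x)=\tfrac12|x|^2-\tfrac zp\,T(x),\qquad h(t)=\int_{\theta^\perp}e^{-V(x+t\theta)}dx .
\]
Marginals of log-concave functions are log-concave \cite{P}. So the even function $h(t)e^{t^2/2}$ is maximal at $0$, and $\int h\leq\sqrt{2\pi}\,h(0)$.

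Conditioning on $\langle\phi,\theta\rangle$ and using Jensen's inequality gives $T(\theta)\leq\dE T(\phi)=Nm_1(T)\leq NK_0$. Thus $V(\theta)=O(N)$. As $V$ is convex and nonnegative, $V((1-t)x+t\theta)\leq V(x)+tV(\theta)$ for $t\in[0,1]$. Hence
\[
h(t)\geq(1-t)^{N-1}e^{-tV(\theta)}h(0)\geq c\,h(0)\qquad(0\leq t\leq1/N),
\]
with $c=c(z,K_0)>0$. So $\int h\geq c\,h(0)/N$. Replacing $U$ by $UR$, where $R$ is the reflection in $\theta^\perp$, does not change $h(0)$. Therefore
\begin{equation}\label{eq:refl}
Z(UR)\leq K_1N\,Z(U)\quad\text{for every $U$ and every reflection $R$.}
\end{equation}

Fix $x\neq0$. Let $x'$ be uniform on the sphere of radius $|x|$ and independent of $U$. Let $R$ be the reflection exchanging $x$ and $U^{-1}x'$, so that $URx=x'$. For fixed $O\in O(N)$, the substitution $(U,x')\mapsto(OU,Ox')$ preserves the joint law and does not change $R$. Hence $UR$ is Haar distributed. By \eqref{eq:refl} and independence,
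\[
\dE\Big[\frac{e^{zB(Ux)/p}}{Z(U)}\Big]=\dE\Big[\frac{e^{zB(x')/p}}{Z(UR)}\Big]\geq\frac{\dE\big[e^{zB(Ux)/p}\big]\ \dE[1/Z]}{K_1N}.
\]
Multiply by $e^{zA(x)/p}$ and integrate against the Gaussian measure. The left side becomes $1$, and the right side becomes $\dE[Z]\,\dE[1/Z]/(K_1N)$.
\end{proof}

Let $S=|\phi|^2/N$. The vector $\zeta=\phi/\sqrt S$ is uniform on the sphere of radius $\sqrt N$ and independent of $S$. For convex $T$, define on $(-\infty,0]$
\[
F_T(z)=\tfrac1N\log\Xi_T(z),\qquad J_T(w)=\tfrac1N\log\dE\,e^{wT(\zeta)/p}.
\]
Both functions are convex and nondecreasing, vanish at $0$, and have slopes at most $m_1(T)/p$. Moreover,
\begin{equation}\label{eq:polar}
\Xi_T(z)=\dE\,e^{NJ_T(zS^q)},\qquad\dE_U\,\Xi_{A+U\cdot B}(z)=\dE\,e^{N(J_A+J_B)(zS^q)}.
\end{equation}
The variable $S$ has a Gamma law, with large deviation rate $I(s)=(s-1-\log s)/2$. If the functions in the exponent of \eqref{eq:polar} converge locally uniformly to $j$, Laplace's method shows that $N^{-1}$ times the logarithm of the expectation converges to
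\[
\mathcal Lj(z):=\max_{s>0}\big(j(zs^q)-I(s)\big).
\]
Let $s$ be a maximizer for some $z<0$, and let $w=zs^q$. The convex function $j$ is touched from above at $w$ by the smooth function $w'\mapsto\mathcal Lj(z)+I((w'/z)^{1/q})$. So it is differentiable at $w$, and
\begin{equation}\label{eq:tangent}
s=1+p\,w\,j'(w).
\end{equation}
Also, $\mathcal Lj$ is touched from below at $z$ by $z'\mapsto j(w)-I((w/z')^{1/q})$. So, if $\mathcal Lj$ is differentiable at $z$, then
\begin{equation}\label{eq:tangent2}
s=1+p\,z\,(\mathcal Lj)'(z).
\end{equation}

\begin{lemma}\label{lem:laplace}
Let $T_N$ be convex with bounded first moments, and suppose that $J_{T_N}\to j$ locally uniformly. Then the maximizer $M(z)$ in $\mathcal Lj(z)$ is unique and continuous in $z$, and $\cM_{T_N}\to M$ pointwise. The map $z\mapsto zM(z)^q$ is an increasing homeomorphism onto an interval $(w_*,0]$, with $w_*\geq-\infty$.
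\end{lemma}

\begin{proof}
Consider the probability measure with density proportional to $e^{-|x|^2/2+zT_N(x)/p}$. Under this measure, $\cM_{T_N}(z)$ is the mean of $S=|x|^2/N$. By Laplace's method, $S$ lies in any given neighbourhood of a maximizer with probability $e^{-o(N)}$.

On the other hand, the potential has Hessian at least the identity. By Gaussian concentration \cite{L}, $\sqrt S$ deviates from its mean by more than $\eta$ with probability at most $2e^{-N\eta^2/2}$. So the mean of $\sqrt S$ converges to $\sqrt s$ for every maximizer $s$. The maximizer is therefore unique, and the mean of $S$ converges to it.

Maximizers satisfy $I(s)\leq-j(z)$, so they stay in a compact subset of $(0,\infty)$ when $z$ is bounded. Continuity then follows from uniqueness. By \eqref{eq:tangent}, the value $w=zM(z)^q$ determines $M(z)$, and hence $z$. A continuous injective map from $(-\infty,0]$ to itself which fixes $0$ is increasing, and the lemma follows.
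\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Let $T_N=A_N+U_N\cdot B_N$. By Lemma \ref{lem:anneal}, Markov's inequality for $Z$ and $1/Z$, and the Borel-Cantelli lemma, almost surely
\[
F_{T_N}(z)-\tfrac1N\log\dE_U\Xi_{T_N}(z)\longrightarrow0\quad\text{for all rational }z\leq0 .
\]
Fix such a realization. Every subsequence has a further subsequence along which $J_{A_N},J_{B_N},J_{T_N}$ converge locally uniformly to some $j_1,j_2,j_3$. We work along it.

Lemma \ref{lem:laplace} gives a limit $M_3$ of $\cM_{T_N}$, as well as the intervals $D_i=(w_i,0]$ and continuous positive functions $C_i$ on them. By \eqref{eq:tangent}, $C_i(w)=1+pwj_i'(w)$ for negative $w\in D_i$. By \eqref{eq:polar} and continuity,
\[
F:=\mathcal Lj_3=\mathcal L(j_1+j_2).
\]
The derivatives $F_{T_N}'(z)=(\cM_{T_N}(z)-1)/(pz)$ are bounded and converge to a continuous function on $(-\infty,0)$. So $F$ is differentiable there, with $M_3(z)=1+pzF'(z)$. By \eqref{eq:tangent2}, $M_3(z)$ is also the maximizer in $\mathcal L(j_1+j_2)(z)$. By \eqref{eq:tangent}, $j_1+j_2$ is differentiable at every negative $w\in D_3$. Being convex, so are $j_1$ and $j_2$, and
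\begin{equation}\label{eq:add}
C_3(w)=1+pw\,j_1'(w)+pw\,j_2'(w).
\end{equation}

Suppose that $w_1\in D_3$. As $w\downarrow w_1$, the corresponding argument $z$ of $M_1$ tends to $-\infty$, so $C_1(w)=(w/z)^{1/q}\to0$. But \eqref{eq:add} gives $C_3(w)\leq C_1(w)$, which contradicts $C_3(w_1)>0$. Hence $D_3\subset D_1$, and likewise $D_3\subset D_2$. Now \eqref{eq:add} reads $C_3=C_1+C_2-1$.

Finally, $D_3$ is an interval $(w_3,0]$ on which $w\mapsto w/(C_1(w)+C_2(w)-1)^q$ is an increasing bijection onto $(-\infty,0]$. Two such intervals are nested, hence equal. The inverse bijection is $z\mapsto zM_3(z)^q$, so $M_3$ depends only on $M_1$ and $M_2$. In particular it depends neither on the subsequence nor on the realization, and the whole sequence converges.
\end{proof}

\end{document}
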